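\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfe}{\bm{e}}
\newcommand{\bfp}{\bm{p}}
\newcommand{\bfb}{\bm{b}}
\newcommand{\bfg}{\bm{\gamma}}
\newcommand{\bfzeta}{\bm{\zeta}}
\newcommand{\bfZ}{\bm{Z}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Converse Theorems for Exceedance Counts]{Exceedance Counts with Different Margins: Converse Theorems and Counterexamples}
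\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $N_s$ count the components of a $d$-dimensional random vector that exceed the threshold $s$. Falk and Tichy showed that the law of $N_s$, given $N_s>0$, converges as $s$ increases if the copula is in a max-domain of attraction and the ratios of the marginal tails converge. We show how little room there is for weakening these two hypotheses. For continuous margins and a copula in a domain of attraction, convergence of the tail ratios is necessary for a dense $G_\delta$ set of $D$-norms. It is also necessary for the logistic $D$-norm with parameter $\lambda>1$, apart from at most finitely many rational $\lambda$ in each dimension $d\ge4$. The proof rests on the Ax--Schanuel theorem. For $d\ge3$, convergence of $d-2$ continuous functionals of the conditional law never implies convergence of the tail ratios. As for the copula, suppose that a single conditional probability $P(N_s\in K\mid N_s>0)$ converges for all margins with convergent tail ratios. If the limit is not the same for all of them, then the copula is in a domain of attraction, and the limits determine the attractor.
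\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Consider a random vector (rv) $\bm X=(X_1,\dots,X_d)$, $d\ge2$, with copula $C$ and marginal distribution functions (df) $F_1,\dots,F_d$. Let $N_s$ be the number of indices $i$ with $X_i>s$, and let $\omega^*$ be the largest of the upper endpoints of the $F_i$. The limits
\[
p_k=\lim_{s\uparrow\omega^*}P(N_s=k\mid N_s>0),\qquad 1\le k\le d,
\]
if they exist, form the \textit{asymptotic conditional distribution of exceedance counts} (ACDEC). Its mean is the \textit{fragility index} $FI$ of \cite{geluk}. The \textit{extended fragility index} is $FI(m)=\lim_{s\uparrow\omega^*}E(N_s\mid N_s\ge m)$.

Falk and Tichy established the existence of the ACDEC for identical margins in \cite{ft1} and for different margins in \cite{ft2}. The latter result has two hypotheses. The copula has to be in the domain of attraction of an extreme value distribution (EVD) $G$, written $C\in D(G)$. And for some index $\kappa$ such that $F_\kappa$ has upper endpoint $\omega^*$,
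\begin{equation}\label{C}
\lim_{s\uparrow\omega^*}\frac{1-F_i(s)}{1-F_\kappa(s)}\quad\mbox{exists in }[0,\infty),\qquad 1\le i\le d.\tag{C}
\end{equation}

Later work treats blocks of components \cite{ferreira}, generalized Pareto copulas \cite{fpw} and the random set of exceeding indices \cite{jns}, again under a domain of attraction or regular variation condition. Closest to our subject are the examples of Gan and Xia \cite[Section 2]{ganxia}. They show, for identical margins, that convergence given $N_s\ge1$ and convergence given $N_s\ge2$ do not imply each other. We know of no earlier converse to the theorem of \cite{ft2}. The present paper gives one for each of its two hypotheses.

Section \ref{sec:ratios} turns the necessity of \eqref{C}, for continuous margins and $C\in D(G)$, into an inverse problem: does the ACDEC determine the tail ratios, at least locally? In Section \ref{sec:logistic} we treat the logistic $D$-norm $\norm\cdot_\lambda$, $1<\lambda<\infty$, which belongs to the Gumbel copula. If $\lambda$ is irrational or $d\le3$, then only finitely many vectors of tail ratios share an ACDEC, and for continuous margins the ACDEC exists if and only if \eqref{C} holds. In each dimension $d\ge4$ the same is true for all but finitely many rational $\lambda$. We do not know whether exceptional values actually occur.

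In Section \ref{sec:generic} we obtain this equivalence for a dense $G_\delta$ set of $D$-norms and for almost all of the weighted Pareto models of \cite{ft2}. We also prove a lower bound: whatever the $D$-norm, at least $d-1$ continuous functionals of the conditional law of $N_s$ have to converge before \eqref{C} can follow. In particular, the existence of the $FI$ does not imply \eqref{C} if $d\ge3$.

Section \ref{sec:copula} concerns arbitrary copulas. Suppose that the conditional probability of one event $\set{N_s\in K}$ converges for all margins satisfying \eqref{C}; an example is the event that all components exceed the threshold. We show that then either $C\in D(G)$, or the limit is identically $0$ or identically $1$. This is a characterization of multivariate regular variation by one-dimensional quantities, comparable to those by linear combinations in \cite{bdm,hult}. Examples show that it needs a dense set of tail ratios, and that it fails under the condition $N_s\ge m$ with $m\ge2$.

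\section{Tail Ratios}\label{sec:ratios}

We write $X_i=F_i^{-1}(U_i)$, where $(U_1,\dots,U_d)$ has df $C$. Throughout, no $F_i$ has an atom at $\omega^*$. Hence $c(s):=\sum_{i\le d}(1-F_i(s))$ is positive for $s<\omega^*$ and tends to $0$. The vector of \textit{tail ratios}
\[
\bfg(s):=\frac1{c(s)}\big(1-F_1(s),\dots,1-F_d(s)\big)
\]
lies in the simplex $\Delta:=\{\bfx\in[0,1]^d:\sum_ix_i=1\}$, whose relative interior we denote by $\Delta^\circ$. Condition \eqref{C} holds if and only if $\bfg(s)$ converges as $s\uparrow\omega^*$.

For $\bfx\in[0,\infty)^d$, $t>0$ and nonempty $T\subset\set{1,\dots,d}$ put $\bfx_T:=\sum_{i\in T}x_i\bfe_i$, where $\bfe_i$ is the $i$-th unit vector, and
\[
N(\bfx):=\sum_{i=1}^d1(U_i>1-x_i),\qquad R^t_T(\bfx):=\frac1tP(U_i>1-tx_i,\ i\in T).
\]
Then $N_s=N(c(s)\bfg(s))$, and each $R_T^t$ is $1$-Lipschitz with respect to $\norm\cdot_1$. To any family $R=(R_T)$ of functions we attach
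\begin{equation}\label{eq:jordan}
a_k:=\sum_{\abs T\ge k}(-1)^{\abs T-k}\binom{\abs T}kR_T,\qquad
\ell:=\sum_{k=1}^da_k=\sum_{T\ne\emptyset}(-1)^{\abs T+1}R_T .
\end{equation}
For $R=R^t$ these functions are, by inclusion-exclusion, $a_k^t(\bfx)=P(N(t\bfx)=k)/t$ and $\ell^t(\bfx)=P(N(t\bfx)>0)/t$. Conversely,
\begin{equation}\label{eq:inversion}
R^t_T(\bfx)=\sum_{\emptyset\ne S\subset T}(-1)^{\abs S+1}\ell^t(\bfx_S).
\end{equation}

We use the following standard facts, see \cite{falkbook}. The copula is in a domain of attraction if and only if $\ell^t$ converges pointwise as $t\downarrow0$. The limit is then a \textit{$D$-norm}
\[
\norm{\bfx}_D=E\Big(\max_{i\le d}\abs{x_i}Z_i\Big),
\]
and $G(\bfx)=\exp(-\norm\bfx_D)$, $\bfx\le\bm0$. The \textit{generator} $\bfZ$ has nonnegative components with mean $1$, and it can be chosen bounded.

Let $C\in D(G)$. By \eqref{eq:inversion}, $R_T^t(\bfx)$ converges locally uniformly to
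\[
E\Big(\min_{i\in T}x_iZ_i\Big)=\int_0^\infty P(x_iZ_i>u,\ i\in T)\,du.
\]
Denote by $b_k(\bfx)$ the expectation of the $k$-th largest of $x_1Z_1,\dots,x_dZ_d$, and put $b_{d+1}:=0$. Applying \eqref{eq:jordan} under the integral gives $a_k^t\to b_k-b_{k+1}$. Since $b_1=\norm\cdot_D\ge1/d$ on $\Delta$, we get for arbitrary margins
\begin{equation}\label{eq:expansion}
P(N_s=k\mid N_s>0)=p_k(\bfg(s))+o(1),\qquad p_k(\bfg):=\frac{b_k(\bfg)-b_{k+1}(\bfg)}{b_1(\bfg)}.
\end{equation}
This is a uniform version of the existence theorem in \cite{ft2}. The maps $\bfp=(p_1,\dots,p_d)$ and $\bfb=(b_1,\dots,b_d)$ are continuous on $\Delta$. They have the same level sets there, because $b_k/b_1=p_k+\dots+p_d$ and $b_1+\dots+b_d=1$. We call these level sets the \textit{fibres} of the $D$-norm.

By a continuum we mean a nonempty compact connected set.

\begin{lem}\label{lem:cluster}
For continuous margins, the set $\Gamma$ of cluster points of $\bfg(s)$, $s\uparrow\omega^*$, is a continuum. Every continuum $\Gamma\subset\Delta^\circ$ arises in this way.
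\end{lem}

\begin{proof}
The cluster set is the decreasing intersection of the closures of the connected sets $\bfg([s,\omega^*))$, which gives the first assertion.

Let $\Gamma\subset\Delta^\circ$ be a continuum, and let $\eta>0$ be a lower bound for the coordinates of its points. From any point of $\Gamma$ there starts a finite chain in $\Gamma$ that is $1/n$-dense in $\Gamma$ and has steps shorter than $\eta/n$. Concatenating such chains for $n=1,2,\dots$ we get a sequence $\bm g(0),\bm g(1),\dots$, which we interpolate linearly. The path $\bm g(s)$, $s\ge0$, has cluster set $\Gamma$, and $\abs{g_i'}<\eta\le g_i$. Thus $1-F_i(s):=e^{-s}g_i(s)$ decreases to $0$ on $[0,\infty)$. Extend $F_i$ to a continuous df. Then $\bfg(s)=\bm g(s)$ for $s\ge0$.
\end{proof}

\begin{cor}\label{cor:criterion}
Let $C\in D(G)$, and suppose that no fibre of the $D$-norm contains a continuum with more than one point. For continuous margins, the ACDEC then exists if and only if \eqref{C} holds.
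\end{cor}

\begin{proof}
By \eqref{eq:expansion}, the ACDEC exists if and only if $\Gamma$ lies in one fibre. Condition \eqref{C} says that $\Gamma$ is a single point.
\end{proof}

\section{The Logistic $D$-Norm}\label{sec:logistic}

The norm $\norm\bfx_\lambda=(\sum_i\abs{x_i}^\lambda)^{1/\lambda}$, $1<\lambda<\infty$, is generated by independent Fr\'echet variables. It belongs to every Archimedean copula whose Archimedean generator is regularly varying at $1$ with index $\lambda$, see \cite[Theorem 4.1]{charpentier}. We will describe its fibres by the functions
\[
\sigma_j(\bm y):=\sum_{T\subset\set{1,\dots,n},\ \abs T=j}y_T^{\alpha},\qquad y_T:=\sum_{i\in T}y_i,\qquad \bm y\in(0,\infty)^n,\ 1\le j\le n,
\]
with $\alpha=1/\lambda$. The task is to rule out a curve along which all $\sigma_j$ are constant. For irrational $\alpha$, the next lemma will allow us to pass from such a curve to a curve of zeros of certain exponential sums. The lemma after it shows that there is none.

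Let $J$ be an open interval containing $0$. Ax's theorem \cite[Theorem 3]{ax} implies the following. If $v_1,\dots,v_r$, $r\ge1$, are real analytic on $J$, vanish at $0$ and are linearly independent over $\Q$, then the field $\CC(v_1,\dots,v_r,e^{v_1},\dots,e^{v_r})$ has transcendence degree at least $r+1$ over $\CC$. Its use for irrational powers is well established in model theory and number theory, see \cite{bkw,harrison}.

For a finite dimensional $\Q$-vector space $V$ of real analytic functions on $J$ vanishing at $0$, let $\tau(V)$ be the transcendence degree of $\CC(e^v:v\in V)$ over $\CC$.

\begin{lem}\label{lem:ax}
If $r=\dim_\Q V\ge1$ and $\alpha\in\R$ is irrational, then $\tau(V)+\tau(\alpha V)\ge r+1$.
\end{lem}

\begin{proof}
For a space $B$ of the same kind, let $\rho(B)$ be the dimension of its real linear span. The field generated by $B$ over $\CC$ has transcendence degree at most $\rho(B)$. Ax's theorem therefore gives $\tau(B)\ge\dim_\Q B-\rho(B)$, with strict inequality if $B\ne\set0$.

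The fields generated by $e^V$ and by $e^{\alpha V}$ both contain $e^{V\cap\alpha V}$, and their compositum is generated by $e^{V+\alpha V}$. Moreover, $\rho(V+\alpha V)=\rho(V)$. With $q:=\rho(V\cap\alpha V)$ we obtain
\[
\tau(V)+\tau(\alpha V)\ge\tau(V+\alpha V)+\tau(V\cap\alpha V)\ge 2r+1-\rho(V)-q.
\]
Choose $w_1,\dots,w_q\in V\cap\alpha V$ linearly independent over $\R$. The $2q$ functions $w_i$, $w_i/\alpha$ belong to $V$. They are linearly independent over $\Q$, as $\alpha$ is irrational, but their real span has dimension $q$. Completing them to a $\Q$-basis of $V$, we see that $\rho(V)\le q+(r-2q)=r-q$. This proves the assertion.
\end{proof}

We need three facts on complex analytic sets, see \cite{chirka}. The maximum modulus principle holds on irreducible analytic sets. Compact analytic subsets of $\CC^n$ are finite. If two analytic sets in $\CC^r$ have dimensions $r_1$ and $r_2$ at a common point, then their intersection has dimension at least $r_1+r_2-r$ there.

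\begin{lem}\label{lem:expsums}
Let $y_1,\dots,y_n$ and $c_T$, $\emptyset\ne T\subset\set{1,\dots,n}$, be positive numbers, and put $m_T(\bfzeta):=\sum_{i\in T}y_i\zeta_i/y_T$. Then
\[
A:=\Big\{\bfzeta\in\CC^n:\ \sum_{\abs T=j}c_T\big(e^{m_T(\bfzeta)}-1\big)=0,\ 1\le j\le n\Big\}
\]
is a discrete set.
\end{lem}

\begin{proof}
We first show that $\re\bfzeta$ is bounded on $A$. Otherwise there is a sequence in $A$ along which $\norm{\re\bfzeta}_2\to\infty$ and $\re\bfzeta/\norm{\re\bfzeta}_2\to\bm u\ne\bm0$. The equation with $j=n$ yields $m_{\set{1,\dots,n}}(\bm u)=0$, so that $u^*:=\max_iu_i>0$. Put $T_0:=\set{i:u_i=u^*}$. Then $m_{T_0}(\bm u)=u^*$, whereas $m_T(\bm u)<u^*$ for every other set $T$ of the same size. In the equation with $j=\abs{T_0}$, the modulus of $e^{m_{T_0}(\bfzeta)}$ is thus of larger order than all other terms, including the constants. This is impossible.

Consequently,
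\[
\abs{\exp(\zeta_1^2+\dots+\zeta_n^2)}=\exp\big(\norm{\re\bfzeta}_2^2-\norm{\im\bfzeta}_2^2\big)
\]
is positive and tends to $0$ at infinity on $A$. On each irreducible component of $A$ it attains a maximum, and so it is constant there. Each component is therefore compact, hence a point.
\end{proof}

\begin{prop}\label{prop:arc}
Let $\alpha<1$, $\alpha\ne0$, and suppose that $\alpha$ is irrational or that $n\le3$. If $\sigma_1,\dots,\sigma_n$ are constant along a real analytic map $\bm y:J\to(0,\infty)^n$, then $\bm y$ is constant.
\end{prop}

\begin{proof}
Assume that $\bm y$ is not constant, and let $\alpha$ be irrational. The functions $\log(y_T(t)/y_T(0))$ generate a free abelian group of some rank $r\ge1$. Let $\bm v=(v_1,\dots,v_r)$ be a basis and $V$ its $\Q$-span. Then
\[
y_T(t)=y_T(0)\exp\langle\mu_T,\bm v(t)\rangle
\]
with vectors $\mu_T$ that generate $\mathbb Z^r$.

Let $W_1$ and $W_\alpha$ be the Zariski closures in $(\CC\setminus\set0)^r$ of the curves $e^{\bm v(t)}$ and $e^{\alpha\bm v(t)}$, the exponential being taken componentwise. Both contain the point $\bm1=(1,\dots,1)$. They are irreducible, since the analytic functions on $J$ form an integral domain, and their dimensions are $\tau(V)$ and $\tau(\alpha V)$. By Lemma \ref{lem:ax},
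\begin{equation}\label{eq:dimensions}
\dim W_1+\dim W_\alpha\ge r+1.
\end{equation}
Write $\bm w^\mu=\prod_lw_l^{\mu_l}$. The following identities hold on the respective curves and hence on their closures:
\begin{align}
y_T(0)\bm w^{\mu_T}&=\sum_{i\in T}y_i(0)\bm w^{\mu_{\{i\}}},&&\bm w\in W_1,\ T\ne\emptyset,\label{eq:W1}\\
\sum_{\abs T=j}y_T(0)^\alpha\big(\bm w^{\mu_T}-1\big)&=0,&&\bm w\in W_\alpha,\ 1\le j\le n.\label{eq:Wa}
\end{align}

Let $\Lambda\subset\CC^r$ be the Zariski tangent space of $W_1$ at $\bm1$, a linear space of dimension at least $\dim W_1$. The analytic set $L:=\{\bm z\in\CC^r:e^{\bm z}\in W_\alpha\}$ has dimension $\dim W_\alpha$ at $\bm0$. By \eqref{eq:dimensions}, $\bm0$ is not an isolated point of $\Lambda\cap L$.

For $\bm z\in\Lambda$ put $\zeta_i:=\langle\mu_{\{i\}},\bm z\rangle$, $1\le i\le n$. Differentiation of \eqref{eq:W1} at $\bm1$ gives
\[
\langle\mu_T,\bm z\rangle=\sum_{i\in T}y_i(0)\zeta_i/y_T(0)=m_T(\bfzeta).
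\]
Since the $\mu_T$ span $\CC^r$, the linear map $\bm z\mapsto\bfzeta$ is injective on $\Lambda$. By \eqref{eq:Wa} it sends $\Lambda\cap L$ into the set $A$ of Lemma \ref{lem:expsums}, formed with $y_i=y_i(0)$ and $c_T=y_T(0)^\alpha$. But $A$ is discrete, a contradiction.

Now let $n\le3$ and let $\alpha$ be arbitrary. As $\sigma_n$ is constant, so is $Y:=y_1+\dots+y_n$. Group together those functions $y_i$ that are identical. Choose $t$ such that $\bm y'(t)\ne\bm0$ and the groups have distinct values $\xi_1,\dots,\xi_q$, $q\le n$. Let $\beta_l$ be the sum of the $y_i'(t)$ over the $l$-th group; not all $\beta_l$ vanish. Differentiating the $\sigma_j$ shows that $\sum_l\beta_lh(\xi_l)=0$ if $h$ is one of the first $n$ of the functions
\[
1,\qquad \xi^{\alpha-1},\qquad (Y-\xi)^{\alpha-1}.
\]
For $n\le2$ this clearly implies that all $\beta_l$ vanish. For $n=3$, a nontrivial linear combination of the three functions has at most two zeros in $(0,Y)$, by Rolle's theorem and the strict monotonicity of $(\xi/(Y-\xi))^{\alpha-2}$. So again all $\beta_l$ vanish, a contradiction.
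\end{proof}

We can now give the converse for the logistic model.

\begin{thm}[Logistic $D$-norm]\label{thm:logistic}
Let $\mathcal E_d$ be the set of those $\lambda\in(1,\infty)$ for which $\norm\cdot_\lambda$ on $\R^d$ has an infinite fibre. Then $\mathcal E_d$ is a finite set of rational numbers, and it is empty for $d\le3$.

If $C\in D(G)$ with $D$-norm $\norm\cdot_\lambda$, $\lambda\in(1,\infty)\setminus\mathcal E_d$, and if the margins are continuous, then the ACDEC exists if and only if \eqref{C} holds.
\end{thm}

\begin{proof}
An infinite fibre contains infinitely many points $\bfg$ with a common support, which we may take to be $\set{1,\dots,n}$. They satisfy
\[
\min_{i\le n}\gamma_i\ge E\Big(\min_{i\le n}\gamma_iZ_i\Big)=b_n(\bfg).
\]
The right hand side is constant on the fibre, and it is positive because the Fr\'echet generator is positive. The points $\bm y=(\gamma_1^\lambda,\dots,\gamma_n^\lambda)$ therefore accumulate in $(0,\infty)^n$. With $\alpha=1/\lambda$, the numbers
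\[
\sigma_j(\bm y)=\sum_{T\subset\set{1,\dots,n},\ \abs T=j}E\Big(\max_{i\in T}\gamma_iZ_i\Big)=\sum_{k=1}^n\binom{n-k}{j-1}b_k(\bfg)
\]
are the same for all these points. Thus a level set of $(\sigma_1,\dots,\sigma_n)$ has a point that is not isolated. By the curve selection lemma for real analytic sets, it contains a nonconstant analytic arc. Proposition \ref{prop:arc} now shows that $\lambda$ is rational and $d\ge n\ge4$.

A fibre is compact, so it is infinite if and only if it has a point that is not isolated. By \eqref{eq:jordan} and \eqref{eq:inversion}, the map $(\lambda,\bfg)\mapsto\bfp(\bfg)$ is first-order definable in the structure $(\R,+,\cdot,<,\exp)$. Hence so is $\mathcal E_d$. By Wilkie's theorem \cite{wilkie}, every definable subset of $\R$ is a finite union of points and intervals. Being countable, $\mathcal E_d$ is finite.

The last assertion follows from Corollary \ref{cor:criterion}.
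\end{proof}

The proof does not locate $\mathcal E_d$. For $d\ge4$ it therefore leaves any particular rational value, such as $\lambda=2$, undecided. The value $\lambda=1$ has to be excluded: in that case $\bfp\equiv\bfe_1$, and the ACDEC exists for all margins. Continuity of the margins is needed as well.

\begin{exam}[Discrete margins]
Take $\norm\cdot_D=\norm\cdot_\lambda$, let $\bfg\in\Delta^\circ$, and let $\bfg'\ne\bfg$ be obtained by permuting its coordinates. Put $\varepsilon:=\min_i\gamma_i$. For $s\in[n,n+1)$, $n=0,1,\dots$, let $1-F_i(s)$ be $\varepsilon^n\gamma_i$ if $n$ is even and $\varepsilon^n\gamma_i'$ if $n$ is odd. Then \eqref{C} fails. The ACDEC exists by \eqref{eq:expansion}, since $\bfp(\bfg)=\bfp(\bfg')$.
\end{exam}

\section{General $D$-Norms}\label{sec:generic}

The weighted Pareto models in \cite[Section 3]{ft2} have the $D$-norms
\[
\norm\bfx_{\bm w}=\sum_{j=1}^m\max_{i\le d}\big(w_{ij}\abs{x_i}\big),
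\]
where $\bm w$ ranges over the polytope $\mathcal W_m$ of nonnegative $d\times m$ matrices with row sums $1$. A generator is $m$ times a uniformly chosen column of $\bm w$.

\begin{lem}\label{lem:pareto}
For every $m$ and Lebesgue almost every $\bm w\in\mathcal W_m$, all fibres of $\norm\cdot_{\bm w}$ are finite.
\end{lem}

\begin{proof}
For a tuple $\pi=(\pi_1,\dots,\pi_m)$ of permutations of $\set{1,\dots,d}$, let $M_\pi(\bm w)$ be the $d\times d$ matrix with $(k,i)$ entry $\sum_jw_{ij}1(\pi_j(k)=i)$. If each $\pi_j$ lists the numbers $w_{1j}\gamma_1,\dots,w_{dj}\gamma_d$ in decreasing order, then $\bfb(\bfg)=M_\pi(\bm w)\bfg$.

If the first column of $\bm w$ consists of ones, then $M_\pi(\bm w)$ is a permutation matrix. So the polynomial $\det M_\pi(\bm w)$ does not vanish identically on $\mathcal W_m$. For almost every $\bm w$ all $M_\pi(\bm w)$ are thus invertible, and then a fibre has at most $(d!)^m$ points.
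\end{proof}

Equip the set of $D$-norms on $\R^d$ with the supremum distance on $\Delta$. This is a compact metric space, by weak compactness of the set of angular measures.

\begin{thm}\label{thm:generic}
There is a dense $G_\delta$ set $\mathcal G$ of $D$-norms, containing $\norm\cdot_{\bm w}$ for every $m$ and almost every $\bm w\in\mathcal W_m$, with the following property. If $C\in D(G)$ with $D$-norm in $\mathcal G$, and if the margins are continuous, then the ACDEC exists if and only if \eqref{C} holds.
\end{thm}

\begin{proof}
Let $\mathcal B_n$ be the set of $D$-norms for which $\bfp$ is constant on some continuum of diameter at least $1/n$. This set is closed. Indeed, along a convergent sequence in $\mathcal B_n$ the maps $\bfp$ converge uniformly, by \eqref{eq:jordan} and \eqref{eq:inversion}. A subsequence of the continua converges in the Hausdorff metric to a continuum of diameter at least $1/n$, and the limiting map is constant on it.

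Let $\mathcal G$ be the complement of $\bigcup_n\mathcal B_n$. In view of Corollary \ref{cor:criterion} and Lemma \ref{lem:pareto}, it remains to check that the norms $\norm\cdot_{\bm w}$ are dense. Given a bounded generator $\bfZ$, split its range into Borel sets $B_1,\dots,B_m$ of diameter at most $\varepsilon$, and put $w_{ij}:=E(Z_i1(\bfZ\in B_j))$. Then $\norm\cdot_{\bm w}$ and $\norm\cdot_D$ differ by at most $\varepsilon$ on $\Delta$.
\end{proof}

Some $D$-norms must be left out, and they cannot be recognized from the value of the ACDEC.

\begin{exam}[A fibre with interior points]
Let $\bm q\in\Delta^\circ$. Choose $z_k$ proportional to $q_k+\dots+q_d$ with $\sum_kz_k=d$, and let $\bfZ$ be a uniformly distributed random permutation of $(z_1,\dots,z_d)$. If
\[
\frac{\max_i\gamma_i}{\min_i\gamma_i}<\min_{k<d}\frac{z_k}{z_{k+1}},
\]
then the $\gamma_iZ_i$ are ordered like the $Z_i$. Hence $b_k(\bfg)=z_k/d$ and $\bfp(\bfg)=\bm q$ on a neighborhood of the barycenter of $\Delta$. By Lemma \ref{lem:cluster}, every positive distribution $\bm q$ is thus the ACDEC of a rv with continuous margins that violate \eqref{C}.
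\end{exam}

Theorems \ref{thm:logistic} and \ref{thm:generic} deduce \eqref{C} from the convergence of $d-1$ numbers, namely $P(N_s=k\mid N_s>0)$, $k<d$. For no $D$-norm can this number be lowered.

\begin{thm}[Lower bound]\label{thm:lower}
Let $d\ge3$, $C\in D(G)$ and $\bfg^0\in\Delta^\circ$. Let $\Psi$ be a continuous map from a neighborhood of $\bfp(\bfg^0)$ in $\Delta$ to $\R^{d-2}$. Then there are continuous margins that violate \eqref{C} and for which
\[
\lim_{s\uparrow\omega^*}\Psi\Big(\big(P(N_s=k\mid N_s>0)\big)_{1\le k\le d}\Big)
\]
exists.
\end{thm}

\begin{proof}
The map $\Psi\circ\bfp$ is defined and continuous near a small closed $(d-1)$-dimensional ball in $\Delta^\circ$ around $\bfg^0$. By Hurewicz's theorem \cite[Theorem VI 7]{hurewicz}, a continuous map from a compact metric space of dimension $d-1$ to $\R^{d-2}$ has a level set of positive dimension. A compact set of positive dimension is not totally disconnected, so this level set contains a continuum $\Gamma$ with more than one point. Now apply Lemma \ref{lem:cluster} and \eqref{eq:expansion}.
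\end{proof}

For $d\ge3$ and any $C\in D(G)$, the $FI$ can therefore exist without \eqref{C}. If the generator is positive, as in the logistic case, then $p_d(\bfg^0)>0$, and the same holds jointly for any $d-2$ of the indices $FI(1),\dots,FI(d-1)$.

\section{The Domain of Attraction Condition}\label{sec:copula}

In this section $C$ is an arbitrary copula. If the $FI$ exists for all margins satisfying \eqref{C}, then $C\in D(G)$; this is immediate from
\[
E(N_s\mid N_s>0)=1/\ell^{c(s)}(\bfg(s)).
\]
A probability $P(N_s\in K\mid N_s>0)$ is different, because its numerator and denominator might oscillate together. We show that this happens only in a degenerate case. Passing to the complement if necessary, we assume
\[
\emptyset\ne K\subset\set{2,\dots,d},\qquad k:=\min K.
\]

Let $\varphi$ be a function on $[0,\infty)^d\setminus\set{\bm0}$ that is homogeneous of degree $0$. Denote by $\mathcal R_\varphi$ the set of all families $R=(R_T)$ of functions on $[0,\infty)^d$ with the following properties, where $a_l$ and $\ell$ are given by \eqref{eq:jordan}.
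\begin{itemize}
\item[(R1)] $R_T(\bfx)$ depends only on $\bfx_T$, is nondecreasing, and is $1$-Lipschitz with respect to $\norm\cdot_1$. Moreover, $R_{\{i\}}(\bfx)=x_i$, and $0\le R_T\le R_S$ for $\emptyset\ne S\subset T$.
\item[(R2)] $a_l\ge0$ for $1\le l\le d$, and $\norm\bfx_\infty\le\ell(\bfx)\le\norm\bfx_1$.
\item[(R3)] $\sum_{l\in K}a_l(\bfx)=\varphi(\bfx)\ell(\bfx)$ for $\bfx\ne\bm0$.
\end{itemize}
The $R_T$ are not required to be homogeneous. By (R1), $R_T(\bfx)=0$ if $x_i=0$ for some $i\in T$. Hence the inversion formula \eqref{eq:inversion} holds for $R$ and $\ell$ as well.

\begin{lem}\label{lem:unique}
If $\varphi$ is not identically zero, then $\mathcal R_\varphi$ has at most one element.
\end{lem}

\begin{proof}
Suppose that $\mathcal R_\varphi\ne\emptyset$; then $0\le\varphi\le1$. The set $\mathcal R_\varphi$ is convex, and it is compact under locally uniform convergence. It is invariant under the commuting continuous linear maps $R\mapsto R(u\,\cdot)/u$, $u>0$. By the Markov--Kakutani fixed point theorem it contains a family $\bar R$ that is homogeneous of degree $1$. Quantities derived from $\bar R$ carry a bar. We show that $R_T=\bar R_T$ for each $R\in\mathcal R_\varphi$ and each $T$.

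\smallskip
\textit{Sets $T$ with fewer than $k$ elements.} Call an index set $I$ \textit{null} if $\varphi$ vanishes at all $\bfx\ne\bm0$ supported in $I$. Sets with fewer than $k$ elements are null, by (R3). For $\abs S=k$, (R3) reads $R_S(\bfx)=\varphi(\bfx_S)\ell(\bfx_S)$. Together with (R1) this shows that $R_S=\bar R_S=0$ for every subset $S$ of a null set with $\abs S\ge k$.

The set $T$ is null and $\set{1,\dots,d}$ is not. So there are a null set $I\supset T$ and an index $j\notin I$ such that $I\cup\set j$ is not null. Let $\bfx$ be supported in $I$ and let $y>0$. At the point $\bfx+y\bfe_j$ all $R_S$ with $\abs S>k$ vanish, and (R3) becomes
\begin{equation}\label{eq:H}
H(\bfx,y):=\sum_{S\subset I,\ \abs S=k-1}R_{S\cup\{j\}}(\bfx+y\bfe_j)=\varphi(\bfx+y\bfe_j)\,\ell(\bfx+y\bfe_j).
\end{equation}
The same holds for $\bar H$ and $\bar\ell$. The function $\bar H$ is nondecreasing, homogeneous and not identically zero, and $\bar H(\bfx,1)\le2^d$. Thus $h:=\sup_{\bfx}\bar H(\bfx,1)\in(0,\infty)$. If $x_i>0$ for all $i\in I$, then
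\[
\bar H(\bfx,y)/y=\bar H(\bfx/y,1)\to h,\qquad y\downarrow0.
\]
The limit does not depend on $\bfx$. By \eqref{eq:H}, therefore,
\[
\frac{\ell(\bfx)}{\bar\ell(\bfx)}=\lim_{y\downarrow0}\frac{H(\bfx,y)}{\bar H(\bfx,y)}=\frac1h\lim_{y\downarrow0}\frac{H(\bfx,y)}y .
\]
So $\ell/\bar\ell$ is nondecreasing on the set of vectors with support $I$. Fix $i\in I$. For $0<\varepsilon<1$, the vector $\bfx$ lies between $x_i\bfe_i+\varepsilon\bfx_{I\setminus\{i\}}$ and $\varepsilon^{-1}x_i\bfe_i+\bfx_{I\setminus\{i\}}$. At both of these points $\ell/\bar\ell$ tends to $1$ as $\varepsilon\downarrow0$, by the bounds in (R2). Hence $\ell(\bfx)=\bar\ell(\bfx)$. By continuity this extends to all $\bfx$ supported in $I$, and \eqref{eq:inversion} gives $R_T=\bar R_T$.

\smallskip
\textit{Sets $T$ with $n\ge k$ elements.} We use induction on $n$. Let $\bfx\ne\bm0$ be supported in $T$, and put $\delta:=R_T(\bfx)-\bar R_T(\bfx)$. The induction hypothesis and \eqref{eq:jordan} yield
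\begin{equation}\label{eq:delta}
a_l(\bfx)-\bar a_l(\bfx)=(-1)^{n-l}\binom nl\delta,\qquad \ell(\bfx)-\bar\ell(\bfx)=(-1)^{n+1}\delta.
\end{equation}
Suppose that $\delta\ne0$. Then (R3) implies $\varphi(\bfx)=\sum_{l\in K}(-1)^{l+1}\binom nl$. This is an integer, so it equals $0$ or $1$. If it is $0$, then $a_k(\bfx)=\bar a_k(\bfx)=0$. If it is $1$, then $a_1(\bfx)=\bar a_1(\bfx)=0$, since $1\notin K$. In both cases \eqref{eq:delta} gives $\delta=0$, a contradiction.
\end{proof}

This leads to the converse for the copula.

\begin{thm}[One event]\label{thm:event}
Let $\emptyset\ne K\subset\set{2,\dots,d}$ and $k=\min K$. For a copula $C$ the following are equivalent.
\begin{itemize}
\item[(i)] $P(N_s\in K\mid N_s>0)$ converges for all margins satisfying \eqref{C}.
\item[(ii)] It converges for the Pareto margins $F_i(s)=1-\gamma_i/s$, $s\ge\gamma_i$, for every $\bfg$ in some dense subset of $\Delta^\circ$.
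\item[(iii)] $C\in D(G)$ for some EVD $G$, or
\begin{equation}\label{eq:degenerate}
P(U_i>1-t,\ i\in T)=o(t),\quad t\downarrow0,\qquad\mbox{whenever }\abs T=k.
\end{equation}
\end{itemize}
Suppose that these statements hold. Then the limits in {\rm(ii)} all vanish if and only if \eqref{eq:degenerate} holds. If they do not all vanish, then $C\in D(G)$, and they determine $G$.
\end{thm}

\begin{proof}
If $C\in D(G)$, then (i) follows from \eqref{eq:expansion}. Under \eqref{eq:degenerate} we have $P(N_s\ge k)=o(c(s))$, while $P(N_s>0)\ge c(s)/d$; so (i) holds with limit $0$. Clearly (i) implies (ii).

Assume (ii) and put $\varphi^t:=\sum_{l\in K}a_l^t/\ell^t$. The conditional probability in (ii) is $\varphi^{1/s}(\bfg)$. For $t\le1$ we have $\ell^t\ge1/d$ on $\Delta$, so the $\varphi^t$ are equicontinuous there. Hence they converge on all of $\Delta$ to a continuous function $\varphi$, which is determined by the limits in (ii). Extend $\varphi$ to be homogeneous of degree $0$. Since $\varphi^t(u\bfx)=\varphi^{tu}(\bfx)$, we get $\varphi^t(\bfx)\to\varphi(\bfx)$ for every $\bfx\ne\bm0$.

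If $\varphi\equiv0$, take $\bfx=\sum_{i\in T}\bfe_i$ with $\abs T=k$. Then $R_T^t(\bfx)=\varphi^t(\bfx)\ell^t(\bfx)\le k\varphi^t(\bfx)\to0$, which is \eqref{eq:degenerate}.

Let $\varphi\not\equiv0$. By the Arzel\`a--Ascoli theorem, every sequence $t_n\downarrow0$ has a subsequence along which $R^{t_n}$ converges locally uniformly. Each such limit satisfies (R1)--(R3). By Lemma \ref{lem:unique}, $R^t$ converges to the only element of $\mathcal R_\varphi$. In particular $\ell^t$ converges, and its limit is determined by $\varphi$.
\end{proof}

For $k=2$, condition \eqref{eq:degenerate} is pairwise tail independence, which implies $\ell^t\to\norm\cdot_1$. So the existence of $p_1$ alone, or of $p_2$ alone, for all margins satisfying \eqref{C} is equivalent to $C\in D(G)$. The choice $K=\set d$ shows that the probability $p_d$ of a joint exceedance, unless it vanishes identically, determines $G$ with all its lower dimensional margins.

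The following lemma produces the examples that delimit Theorem \ref{thm:event}. It modifies the construction of generalized Pareto copulas recalled in \cite[Section 3]{ft2}. Put $\vartheta(t):=\sin^2\sqrt{\log(1/t)}$, $0<t<1$.

\begin{lem}\label{lem:mixture}
For any two $D$-norms $\norm\cdot_{D_0}\ne\norm\cdot_{D_1}$ there is a copula with
\[
\ell^t(\bfx)=(1-\vartheta(t))\norm\bfx_{D_0}+\vartheta(t)\norm\bfx_{D_1}+o(1),\qquad t\downarrow0,
\]
locally uniformly in $\bfx\ge\bm0$. It lies in no domain of attraction.
\end{lem}

\begin{proof}
Let $W$ be uniformly distributed on $(0,1)$, and let $B\in\set{0,1}$ satisfy $P(B=1\mid W)=\vartheta(W)$. Take bounded generators $\bfZ^0,\bfZ^1$ of the two norms, independent of $(W,B)$, and put $\bm Y:=\bfZ^B/W$. Conditioning on $W=tv$ gives, for small $t$,
\begin{align*}
\frac1tP\Big(\max_ix_iY_i>\frac1t\Big)
&=\int_0^{1/t}(1-\vartheta(tv))P\Big(\max_ix_iZ_i^0>v\Big)\,dv\\
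&\qquad+\int_0^{1/t}\vartheta(tv)P\Big(\max_ix_iZ_i^1>v\Big)\,dv.
\end{align*}
Since $\vartheta(tv)-\vartheta(t)\to0$ for each $v>0$, dominated convergence shows that this expression has the asserted expansion. In particular, $P(x_iY_i>1/t)=tx_i+o(t)$. A copula of $\bm Y$ is Lipschitz continuous, so its function $\ell^t$ has the same expansion. Equicontinuity makes it locally uniform. Finally, $\vartheta(t)$ has both $0$ and $1$ as cluster points, so $\ell^t$ does not converge.
\end{proof}

By \eqref{eq:jordan} and \eqref{eq:inversion}, the expansion carries over to $R_T^t$ and $a_l^t$.

\begin{exam}[The degenerate case]
Let $d\ge k\ge3$. Apply Lemma \ref{lem:mixture} to $\norm\bfx_1$ and $\max(\abs{x_1},\abs{x_2})+\abs{x_3}+\dots+\abs{x_d}$. The resulting copula satisfies \eqref{eq:degenerate} and is in no domain of attraction. So the second alternative in Theorem \ref{thm:event}(iii) cannot be omitted.
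\end{exam}

\begin{exam}[Density is needed]
Fix $\bfg^0\in\Delta^\circ$ and $q>1$, and write $y_i:=x_i/\gamma_i^0$ for $\bfx\ge\bm0$. For small $\eta>0$ and $\epsilon\in\set{0,1}$,
\[
\norm\bfx_{D_\epsilon}:=\eta\sum_{\substack{S\subset\set{1,\dots,d}\\ \abs S\equiv\epsilon\ (\mathrm{mod}\ 2)}}\max_{i\le d}\big(q^{1(i\in S)}y_i\big)+\sum_{i=1}^d\Big(1-\frac{2^{d-2}(1+q)\eta}{\gamma_i^0}\Big)x_i
\]
is a weighted Pareto $D$-norm. The difference of the two norms is
\[
\eta\sum_S(-1)^{\abs S}\max_{i\le d}\big(q^{1(i\in S)}y_i\big).
\]
At $\bfx=\bfg^0$ it equals $\eta(1-q)\ne0$. Outside the cone $O:=\set{\bfx:\max_iy_i<q\min_iy_i}$ it vanishes, since there the maximum does not depend on whether $S$ contains a fixed index minimizing $y_i$.

If $\bfg\notin O$, then $\bfg_T\notin O$ for every $T$. For the copula of Lemma \ref{lem:mixture}, all $R_T^t(\bfg)$ therefore converge. So the whole ACDEC exists for all margins whose tail ratios converge to a point outside $O$, although the copula is in no domain of attraction. As $q\downarrow1$, the set $O\cap\Delta$ shrinks to $\bfg^0$. Hence no set of tail ratios that fails to be dense can serve in Theorem \ref{thm:event}(ii). Note that \eqref{eq:degenerate} does not hold here, since both generators are positive with positive probability.
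\end{exam}

\begin{exam}[Extended fragility index]
Apply Lemma \ref{lem:mixture} to the Marshall--Olkin norms $\norm\cdot_\infty$ and $(\norm\cdot_\infty+\norm\cdot_1)/2$. Let $x_{[1]}\ge\dots\ge x_{[d]}$ be the ordered coordinates of $\bfx$ and $x_{[d+1]}:=0$. Then
\[
a_l^t(\bfx)=\Big(1-\frac{\vartheta(t)}2\Big)\big(x_{[l]}-x_{[l+1]}\big)+o(1),\qquad 2\le l\le d.
\]
For all margins with $\bfg(s)\to\bfg\in\Delta^\circ$ the oscillating factor cancels, and
\[
P(N_s=l\mid N_s\ge m)\to\frac{\gamma_{[l]}-\gamma_{[l+1]}}{\gamma_{[m]}},\qquad 2\le m\le l\le d.
\]
Thus $FI(2),\dots,FI(d)$ exist for all these margins, and for $m<d$ the limit law depends on $\bfg$. Yet the copula is in no domain of attraction. This extends the bivariate phenomenon found in \cite{ganxia} to every dimension and to different margins. It shows that the condition $N_s>0$ in Theorem \ref{thm:event} cannot be replaced by $N_s\ge m$ with $m\ge2$.
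\end{exam}

\end{document}
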